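# Generic Non-Multiplicativity of the Holevo Barycenter for Non-Additive Channels with Large Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** All ensembles achieving the Holevo capacity of a quantum channel share one average output, the Holevo barycenter. Additivity of the capacity makes this state tensorize. The converse is false, and the recent counterexamples to tensorization are specially designed direct sums. Here we prove that the converse holds almost everywhere once the output is large. Fix an input dimension $a$, a number of uses $n$, and an output dimension of at least $800n^3(2na^{10})^n$. Outside a closed null set, every channel that is non-additive on $n$ uses has an $n$-use barycenter that is correlated across every bipartition. Its marginal and its entropy also differ from those of the tensor power of the one-use barycenter. The null set cannot be omitted. We deduce that the classical capacity of a Baire-generic channel with finite-dimensional input and infinite-dimensional output is either single-letter or attained at no finite block length. The proof rests on the Ax–Schanuel theorem.

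## I. Introduction

The classical capacity $C(\mathcal N)$ of a quantum channel is the limit of $\chi(\mathcal N^{\otimes n})/n$, where $\chi$ is the Holevo capacity [1]. Hastings' counterexample [2], combined with Shor's reduction [3], shows that this limit can exceed $\chi(\mathcal N)$. The two-use gap is now known to be unbounded [4], and Fang has exhibited a non-additive channel with input dimension 25 and output dimension 30 [5].

The optimal ensembles of a channel have a common average output $\Omega(\mathcal N)$ [6], called its Holevo barycenter. Shirokov showed that additivity of $\chi$ is equivalent to multiplicativity of $\Omega$ together with a further condition on the optimal signals [7]. That condition is needed, since the channels of Shor–Hastings and of Fang are non-additive but have maximally mixed barycenters.

Chakraborty, Mancini, Rossetti and Winter [8] proved that multiplicativity can fail, and that the entropy of $\Omega(\mathcal N\otimes\mathcal N)$ can lie on either side of twice the entropy of $\Omega(\mathcal N)$. Their examples are direct sums [9] of non-additive channels with an additive one. Das [10] used a direct sum of this kind to construct channels whose capacity is attained at no finite block length. Both the covariant examples and the direct sums lie in sets of measure zero, so they do not tell us what a typical non-additive channel does.

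We answer this question for channels whose output dimension is large relative to the input dimension and the number of uses. Multiplicativity can fail only where additivity fails, and we show that in this regime it fails almost everywhere on that set (Theorem 1). Equality of the two entropies compared in [8] likewise forces additivity almost everywhere. For finite-dimensional input and infinite-dimensional output we treat all block lengths together, and find that the behavior of Das's examples is Baire-generic among non-additive channels (Theorem 2).

The proof counts equations and unknowns, as in a parametric transversality argument. The difficulty is to show that the equations are independent. Only the one-use channel may be perturbed, and the equations contain logarithms of eigenvalues. We use Ax's theorem [11] to reduce the question to algebraic geometry, and then specialize to diagonal outputs, where it becomes one of unique factorization.

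Using Ax's theorem to exclude excess intersections is a standard idea in Diophantine geometry [12]. Transcendence properties of the entropy were studied by Blakaj and Wolf [13]. A genericity theorem for a different quantity, the channel relative entropy, is due to Xu and Fang [14].

## II. Barycenters of Tensor Powers

Logarithms are natural. Let $\mathcal H=\mathbb C^a$ and $\mathcal K=\mathbb C^b$, with $b\ge a\ge2$. Let $\mathfrak C_{a,b}$ be the convex set of channels $\mathcal L(\mathcal H)\to\mathcal L(\mathcal K)$, with the Lebesgue measure of its affine hull. We abbreviate
$$\chi_n=\chi(\mathcal N^{\otimes n}),\qquad \Omega_n=\Omega(\mathcal N^{\otimes n}).$$

By Carathéodory's theorem, $\mathcal N^{\otimes n}$ has an optimal ensemble of at most $a^{2n}$ pure states. The maximal distance property [6] states that
$$D\big(\mathcal N^{\otimes n}(\Psi)\,\|\,\Omega_n\big)\le\chi_n \tag{1}$$
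for all inputs $\Psi$, with equality for every signal of positive weight in an optimal ensemble. Uniqueness of the barycenter shows that $\Omega_n$ is permutation invariant, and that [7, 8]
$$\chi_{n+k}=\chi_n+\chi_k\quad\Longrightarrow\quad\Omega_{n+k}=\Omega_n\otimes\Omega_k. \tag{2}$$

We say that a state on $m$ systems has *size* $m$. It is *prime* if it is not a tensor product across any bipartition of these systems. In particular, states of size one are prime.

A permutation-invariant state is either prime or a tensor power. Indeed, the subsets of systems that split off as tensor factors are closed under permutations and intersections. If one nonempty proper subset splits off, then so does every single system.

Applying this observation to $\Omega_{2n}$ in (2), we obtain for $n\ge2$
$$\Omega_n\text{ is prime}\quad\Longrightarrow\quad \frac{\chi_n}{n}<\frac{\chi_{2n}}{2n}\le C(\mathcal N). \tag{3}$$
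That a correlated barycenter prevents attainment of the capacity can also be read off from [10, 15].

To an operator $\gamma$ on $\mathcal H^{\otimes m}$ we attach the polynomial
$$P_\gamma(E_1,\dots,E_m)=\operatorname{Tr}\big[\gamma\,(E_1\otimes\cdots\otimes E_m)\big]$$
in the entries of $m$ complex $a\times a$ matrices. It determines $\gamma$. Since it is linear in each matrix, any factorization separates the matrices into two groups. Hence $P_\gamma$ is irreducible when $\gamma$ is a prime state.

Finally, let $\mathfrak C^\circ\subset\mathfrak C_{a,b}$ consist of the channels that are injective as linear maps and have positive definite Choi matrix. It is open in the affine hull, and its complement in $\mathfrak C_{a,b}$ has smaller dimension. All output states of tensor powers of these channels are positive definite.

## III. Critical Sets of Entropy Functions

Call a list $\gamma=(\gamma_1,\dots,\gamma_s)$ of states on $\mathcal H^{\otimes m_1},\dots,\mathcal H^{\otimes m_s}$ *admissible* if its members are prime and no two are related by a permutation of systems. Let $G_c$ be the group of permutations fixing $\gamma_c$. A *coefficient vector* is a list $\xi=(\xi_c)$ in which $\xi_c$ is a $G_c$-invariant Hermitian operator on $\mathcal H^{\otimes m_c}$. We call $\xi_c$ the coefficient at $\gamma_c$. These data define an analytic function on $\mathfrak C^\circ$,
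$$f_{\gamma,\xi}(\mathcal N)=\sum_c\operatorname{Tr}\Big[\mathcal N^{\otimes m_c}(\xi_c)\,\log\mathcal N^{\otimes m_c}(\gamma_c)\Big]. \tag{4}$$
Every optimality condition that we use will have the form $f_{\gamma,\xi}(\mathcal N)=0$.

We rely on two known tools. The first is dimension theory for sets *definable* in the real field with exponentiation [16, 17]:

- Such a set is a finite union of real-analytic submanifolds, and its closure has the same dimension.
- For a definable family of sets of dimension at most $j$, indexed by $T$, the total space and the union have dimension at most $j+\dim T$.

Semialgebraic sets and the functions (4) are definable.

The second tool is the Ax–Schanuel theorem [11, Theorem 3]. If $y_1,\dots,y_w$ are analytic functions on a ball in $\mathbb R^j$, linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_w,e^{y_1},\dots,e^{y_w})\ \ge\ w+\operatorname{rank}(dy_1,\dots,dy_w), \tag{5}$$
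where the rank is the generic one.

**Proposition 1.** *Let $\gamma$ be an admissible list of at most $s$ states of size at most $n$, and let $\xi\neq0$ be a coefficient vector. Given an integer $\ell\ge0$, put $d=\ell+a^2$ and $q=d+a^2+1$. If*
$$b\ge16\,q\,s\,(d+n)(2n)^n, \tag{6}$$
*then the critical set of $f_{\gamma,\xi}$ has codimension greater than $\ell$ in $\mathfrak C^\circ$.*

*Proof.* Delete the states with $\xi_c=0$, and order the others so that $m=m_1$ is the largest size. Let $V$ be the complex vector space of all linear maps $\mathcal L(\mathcal H)\to\mathcal L(\mathcal K)$, with linear coordinates that are real on Hermiticity-preserving maps. The maps with traceless range form a subspace $V_0$ of codimension $a^2$. This is the complexified tangent space of $\mathfrak C^\circ$.

Suppose the assertion is false. The critical set then contains an analytically embedded ball $Y$ with
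$$\dim_{\mathbb R}Y\ge\dim_{\mathbb C}V-d.$$
After shrinking $Y$, the distinct eigenvalues of $\mathcal N^{\otimes m_c}(\gamma_c)$ are positive analytic functions $\mu_k$ on $Y$, with constant multiplicities $\nu_k$. We index them by $k\in I_c$ and let $I$ be the disjoint union of the $I_c$. Their multiplicative relations form the lattice
$$R=\Big\{e\in\mathbb Z^I:\ \prod_k\mu_k^{e_k}\text{ is constant on }Y\Big\}.$$
Write $R^\perp$ for its orthogonal complement in $\mathbb Q^I$.

*Step 1: an algebraic consequence of criticality.* Fix $c$, and write $\Gamma=\mathcal N^{\otimes m_c}(\gamma_c)$ and $X=\mathcal N^{\otimes m_c}(\xi_c)$. At any point of $V$ where $\Gamma$ is diagonalizable with distinct eigenvalues $\mu_k$, $k\in I_c$, its spectral projections are
$$\Pi_k=\prod_{l\in I_c\setminus\{k\}}\frac{\Gamma-\mu_l}{\mu_k-\mu_l}.$$
Differentiating the resolvent in all directions of $V$ gives
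$$\mathrm d\operatorname{Tr}\big[X(\zeta-\Gamma)^{-1}\big]=\sum_{k\in I_c}\Big(\frac{\theta_k}{\zeta-\mu_k}+\frac{\theta_k'}{(\zeta-\mu_k)^2}\Big), \tag{7}$$
where $\theta_k'=\operatorname{Tr}[X\Pi_k\,\mathrm d\Gamma\,\Pi_k]$ and
$$\theta_k=\operatorname{Tr}[\Pi_k\,\mathrm dX]+\sum_{l\in I_c\setminus\{k\}}\frac{\operatorname{Tr}\big[X(\Pi_k\,\mathrm d\Gamma\,\Pi_l+\Pi_l\,\mathrm d\Gamma\,\Pi_k)\big]}{\mu_k-\mu_l}.$$
These are $V^*$-valued rational functions of $(\mathcal N,\mu)$. By Cauchy's formula, criticality says that on $Y$
$$\sum_{k\in I}\big(\theta_k\log\mu_k+\theta_k'/\mu_k\big)\Big|_{V_0}=0. \tag{8}$$

Let $F$ be the field of functions on $Y$ generated over $\mathbb C$ by the coordinates of $\mathcal N$ and the $\mu_k$. The eigenvalues are algebraic over the coordinates, so $\operatorname{trdeg}_{\mathbb C}F\le\dim V$.

Among the functions $\log\mu_k$, choose a basis $y_1,\dots,y_w$ of their rational span modulo constants, and write
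$$\log\mu_k=\sum_i v^{(i)}_k y_i+\text{const}.$$
An integer vector belongs to $R$ exactly when it is orthogonal to every $v^{(i)}$. Thus the $v^{(i)}$ span $R^\perp$.

We may complete the span of the $dy_i$ to the whole cotangent space of $Y$ by a minimal set of coordinate differentials. These coordinates are algebraically independent over $\mathbb C(y,e^y)$, because algebraic dependence implies dependence of differentials. By (5),
$$\operatorname{trdeg}_{\mathbb C}F(y)\ge w+\dim Y,\qquad\text{so}\qquad\operatorname{trdeg}_F F(y)\ge w-d.$$

Now (8) is an inhomogeneous linear system for $y$ over $F$, with columns $\sum_kv_k^{(i)}\theta_k|_{V_0}$. Its rank is therefore at most $d$. Removing the restriction to $V_0$ increases the rank by at most $a^2$. We conclude that, everywhere on $Y$,
$$\text{any $q$ covectors of the form }\sum_ku_k\theta_k,\ \ u\in R^\perp,\text{ are linearly dependent.} \tag{9}$$

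*Step 2: specialization to diagonal outputs.* Let $W\subset V\times\mathbb C^I$ be the Zariski closure of the points
$$\Big(\lambda\mathcal N,\ \big(\lambda^{m_c}\mu_k(\mathcal N)\big)_{c,\,k\in I_c}\Big),\qquad\mathcal N\in Y,\ \lambda>0.$$
The parametrization is analytic with connected domain, so $W$ is irreducible. It contains the origin. The identities
$$\det\big(\zeta-\mathcal N^{\otimes m_c}(\gamma_c)\big)=\prod_{k\in I_c}(\zeta-\mu_k)^{\nu_k},\qquad\prod_{k\in I_c}\big(\mathcal N^{\otimes m_c}(\gamma_c)-\mu_k\big)=0 \tag{10}$$
hold throughout $W$.

The first identity makes the projection $W\to V$ a finite map. Its image $\widehat Y$ is thus a closed irreducible variety containing $0$ and $Y$. As $Y$ lies in a real form of $V$, the complex codimension of $\widehat Y$ is at most $d$.

Let $\Delta\subset V$ be the subspace of maps
$$\rho\mapsto\sum_{t=1}^b\operatorname{Tr}(E_t\rho)\,|t\rangle\langle t|,$$
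with arbitrary complex matrices $E_t$. The intersection $\widehat Y\cap\Delta$ is nonempty, so it has an irreducible component $S$ of codimension at most $d$ in $\Delta$. Choose a transcendence basis of the function field of $S$ among the matrix entries. Call a label $t$ *free* if all entries of $E_t$ belong to this basis. At most $d$ labels are not free.

Let $\Bbbk\subset\mathbb C$ be a countable field containing the entries of all $\gamma_c$ and $\xi_c$, and the constants $\prod_k\mu_k^{e_k}$ for $e\in R$. The projection of $S$ onto the matrices with free labels contains a nonempty Zariski-open set. We can therefore choose $\mathcal N_*\in S$ at which the entries of these matrices are algebraically independent over $\Bbbk$. Lift it to a point $(\mathcal N_*,\mu^*)\in W$.

On $\Delta$, the matrix $\mathcal N^{\otimes m_c}(\gamma_c)$ is diagonal, with entries
$$P_{c,\mathbf t}=P_{\gamma_c}(E_{t_1},\dots,E_{t_{m_c}}).$$
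By (10), for each $c$ there is an injection $k\mapsto\mathbf t(k)$ on $I_c$ with $\mu_k^*=P_{c,\mathbf t(k)}(\mathcal N_*)$.

Call a tuple *regular* if its labels are free and distinct. Call $k$ regular if $\mathbf t(k)$ is. The number of pairs $(c,\mathbf t)$ with $\mathbf t$ irregular, and hence the number of irregular indices, is at most
$$B=s\,n(d+n)\,b^{m-1}.$$

For regular tuples, the polynomials $P_{c,\mathbf t}$ are irreducible. Suppose two of them are proportional. They then involve the same labels, and they are equal because both take the value one at identity matrices. By admissibility, they have the same $c$ and their tuples differ by an element of $G_c$.

*Step 3: many vectors in $R^\perp$.* Choose disjoint sets of free labels $A_0,A_1,\dots,A_q$, with $|A_0|=\lceil b/2\rceil$ and $|A_j|=\lfloor b/(4q)\rfloor$ for $j\ge1$. Let $\mathcal T_j$ consist of the tuples with $t_1<\dots<t_{m-1}$ in $A_0$ and $t_m\in A_j$. By (6),
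$$|\mathcal T_j|\ge\frac b{8q}\Big(\frac b{2n}\Big)^{m-1}\ge4B.$$

The numbers $P_{1,\mathbf t}(\mathcal N_*)$, for $\mathbf t\in\bigcup_j\mathcal T_j$, are distinct. Discard the tuples whose number equals $P_{1,\mathbf t'}(\mathcal N_*)$ for some irregular $\mathbf t'$. At most $B$ tuples are lost, so at least $B+2$ remain in each $\mathcal T_j$. For a remaining tuple, put
$$J(\mathbf t)=\{k\in I_1:\ \mu_k^*=P_{1,\mathbf t}(\mathcal N_*)\}.$$
By Step 2, this is exactly the set of regular indices in $I$ whose polynomial is proportional to $P_{1,\mathbf t}$.

Let $R_0\subset R$ consist of the vectors that vanish on irregular indices and satisfy $\sum_cm_c\sum_{k\in I_c}e_k=0$. The rank of $R/R_0$ is at most $B+1$. A vector $e\in R_0$ gives an identity on $Y$,
$$\prod_{e_k>0}\mu_k^{e_k}=\kappa\prod_{e_k<0}\mu_k^{-e_k},\qquad0\ne\kappa\in\Bbbk.$$
Both sides scale with the same power of $\lambda$, so it holds on $W$, and in particular at $\mu^*$. By algebraic independence it is then an identity between the polynomials $P_{c,\mathbf t(k)}$. Unique factorization yields
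$$\sum_{k\in J(\mathbf t)}e_k=0.$$

Thus each indicator vector $1_{J(\mathbf t)}$ is orthogonal to $R_0$. Orthogonality to all of $R$ imposes at most $B+1$ further linear conditions. For each $j=1,\dots,q$, we can therefore find rational numbers $\alpha_{\mathbf t}$, not all zero, with
$$u^{(j)}=\sum_{\mathbf t\in\mathcal T_j}\alpha_{\mathbf t}\,1_{J(\mathbf t)}\in R^\perp.$$

*Step 4: the contradiction.* For $\mathcal N\in V$ near $\mathcal N_*$, define the holomorphic functions
$$h_j(\mathcal N)=\sum_{\mathbf t\in\mathcal T_j}\frac{\alpha_{\mathbf t}}{2\pi i}\oint\operatorname{Tr}\Big[\mathcal N^{\otimes m}(\xi_1)\big(\zeta-\mathcal N^{\otimes m}(\gamma_1)\big)^{-1}\Big]\,d\zeta.$$
Each contour is a small circle around $P_{1,\mathbf t}(\mathcal N_*)$ that separates it from the other distinct eigenvalues at $\mathcal N_*$.

The points of $W$ at which the $\mu_k$, $k\in I_1$, are distinct form a nonempty Zariski-open subset $W'$. It is dense in $W$ in the Euclidean topology. On $W'$ near $(\mathcal N_*,\mu^*)$, Eqs. (7) and (10) give
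$$\mathrm dh_j=\sum_ku^{(j)}_k\theta_k.$$

The $q\times q$ minors of the covectors on the right vanish on $Y$, by (9). Only indices in $I_1$ occur, and for these $\theta_k$ scales as $\lambda^{m-1}$. Hence the minors vanish on all the points used to define $W$. Clearing denominators shows that they vanish on $W'$. By continuity, $\mathrm dh_1,\dots,\mathrm dh_q$ are linearly dependent at $\mathcal N_*$.

On $\Delta$, however, the contour for $\mathbf t$ selects precisely the diagonal entries in the $G_1$-orbit of $\mathbf t$. Since $\xi_1$ is $G_1$-invariant,
$$h_j|_\Delta=|G_1|\sum_{\mathbf t\in\mathcal T_j}\alpha_{\mathbf t}\,P_{\xi_1}(E_{t_1},\dots,E_{t_m})$$
near $\mathcal N_*$. This polynomial over $\Bbbk$ is nonzero, because $\xi_1\ne0$ and distinct summands involve distinct sets of labels. It is linear in the matrices labeled by $A_j$, so one of its partial derivatives in their entries is nonzero at $\mathcal N_*$. No other $h_{j'}|_\Delta$ depends on those entries. The $q$ differentials are therefore independent at $\mathcal N_*$, a contradiction. ∎

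The proposition lets us count equations against unknowns.

**Lemma 2.** *Let $\tau\mapsto(\gamma(\tau),\Xi(\tau))$, $\tau\in T$, be a definable family. Here $\gamma(\tau)$ is an admissible list of at most $2na^{2n}$ states of size at most $n$, and $\Xi(\tau)$ is a real linear space of coefficient vectors with $\dim\Xi(\tau)>\dim T$. Suppose that*
$$b\ge b_0(a,n):=800\,n^3(2na^{10})^n.$$
*Then the set of $\mathcal N\in\mathfrak C^\circ$ for which some $\tau$ satisfies $f_{\gamma(\tau),\xi}(\mathcal N)=0$ for all $\xi\in\Xi(\tau)$ has positive codimension.*

*Proof.* Fix $\tau$ and put $e=\dim\Xi(\tau)\le2na^{4n}$. Apply Proposition 1 with $\ell=4na^{4n}$. Both $q$ and $d+n$ are at most $5na^{4n}$, so (6) holds.

Consider the map sending $\mathcal N$ to the linear functional $\xi\mapsto f_{\gamma(\tau),\xi}(\mathcal N)$ on $\Xi(\tau)$. It fails to be a submersion exactly on the union of the critical sets belonging to unit vectors $\xi$. This union has codimension at least $\ell-(e-1)\ge e$. Elsewhere, the zero set of the map is a submanifold of codimension $e$. The whole zero set thus has codimension at least $e>\dim T$. Taking the union over $\tau$ proves the lemma. ∎

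## IV. Generic Non-Multiplicativity of the Holevo Barycenter

We first show that a product average is a genuine constraint on an ensemble containing an entangled signal. Let $\psi_1,\dots,\psi_s$ be pure states of sizes $m_1,\dots,m_s$. For a vector $\mathbf k$ of nonnegative integers with $\sum_cm_ck_c=n$, let $\Sigma_{\mathbf k}$ be the average of $\bigotimes_c\psi_c^{\otimes k_c}$ over all permutations of the $n$ systems.

**Lemma 3.** *Let $\mathcal A$ be a set of such vectors whose affine hull has dimension $r$. Suppose that $k_c>0$ for some $\mathbf k\in\mathcal A$ and some $c$ with $m_c\ge2$. Then the set of mixed states $\rho$ satisfying*
$$\rho^{\otimes n}\in\operatorname{conv}\{\Sigma_{\mathbf k}:\mathbf k\in\mathcal A\} \tag{11}$$
*has dimension at most $r-1$. For $r=0$ it is empty.*

*Proof.* The compression of $\Sigma_{\mathbf k}$ to the symmetric subspace has rank at most one. That of $\rho^{\otimes n}$ has rank at least two. This settles $r=0$.

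Let $r\ge1$. The one-system marginal of $\Sigma_{\mathbf k}$ is linear in $\mathbf k$, so the solutions $\rho$ lie in an affine space of dimension at most $r$. Suppose they have dimension $r$. They then contain an open subset of an $r$-dimensional affine space of unit-trace operators. Their $n$-th tensor powers span a space of dimension $\binom{n+r}r$, and hence $|\mathcal A|\ge\binom{n+r}r$.

Renumber so that $k_1,\dots,k_r$ are affine coordinates on the hull of $\mathcal A$. They map $\mathcal A$ injectively into the nonnegative integer vectors with sum at most $n$. There are exactly $\binom{n+r}r$ such vectors, so all of them occur.

Write $\mathbf e_c$ for the unit vectors. For $c\le r$, the preimage of $n\mathbf e_c$ must be $n\mathbf e_c$ itself, and $m_c=1$. Let $\mathbf k^0$ be the preimage of zero. The preimage of $\mathbf e_1$ is then $\mathbf e_1+\frac{n-1}n\mathbf k^0$. It is integral, so $n$ divides every entry of $\mathbf k^0$. Thus $\mathbf k^0=n\mathbf e_{c_0}$ with $m_{c_0}=1$. These $r+1$ points span the affine hull of $\mathcal A$, so only states of size one occur, contrary to the hypothesis. ∎

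**Theorem 1.** *Let $a,n\ge2$ and $b\ge800n^3(2na^{10})^n$. There is a closed set of measure zero in $\mathfrak C_{a,b}$ outside which the following are equivalent:*

1. *$\chi(\mathcal N^{\otimes n})=n\chi(\mathcal N)$;*
2. *$\Omega(\mathcal N^{\otimes n})=\Omega(\mathcal N)^{\otimes n}$;*
3. *$\Omega(\mathcal N^{\otimes n})$ is a product across some bipartition of the $n$ outputs;*
4. *the one-system marginal of $\Omega(\mathcal N^{\otimes n})$ is $\Omega(\mathcal N)$;*
5. *$H(\Omega(\mathcal N^{\otimes n}))=nH(\Omega(\mathcal N))$.*

*Proof.* For every channel, condition 1 implies condition 2, which implies the others. It suffices to cover the channels in $\mathfrak C^\circ$ that violate condition 1, but satisfy 3, 4 or 5, by finitely many definable sets of positive codimension. The closure of their union, together with the complement of $\mathfrak C^\circ$, is then the exceptional set.

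Let $\mathcal N$ be such a channel. Choose optimal ensembles for one and for $n$ uses, consisting of at most $a^2$ and $a^{2n}$ pure states with positive weights. Call their average inputs $\rho_1$ and $\rho_n$. Injectivity gives $\chi_1>0$, so both averages are mixed. It also shows that $\rho_n$ is permutation invariant. Some $n$-use signal is entangled, since otherwise subadditivity of entropy would give $\chi_n\le n\chi_1$.

Factor the $n$-use signals into prime states. Let $\psi_1,\dots,\psi_s$ represent the factors up to permutation of systems, and let $\mathcal A$ be the set of multiplicity vectors $\mathbf k$ of the signals. Then
$$\rho_n\in\operatorname{conv}\{\Sigma_{\mathbf k}:\mathbf k\in\mathcal A\}.$$
If condition 3 fails, also include the one-use signals in the list, without repetition, and let $\mathcal B$ be their set of indices. In either case $s+2\le2na^{2n}$.

The stabilizer $G_c$ acts on a unit vector representing $\psi_c$ by a character. The sizes, stabilizers, characters and sets $\mathcal A,\mathcal B$ have only finitely many possibilities, so we fix them.

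Let $\mathbb P_c$ be the manifold of pure states in the eigenspace of the $c$-th character, and put $p=\sum_c\dim_{\mathbb R}\mathbb P_c$. The admissible lists $z=(\psi_c)\in\prod_c\mathbb P_c$ with the given stabilizers form a semialgebraic set $Z$ of dimension at most $p$. A tangent vector $\dot\psi_c$ to $\mathbb P_c$ is traceless, Hermitian and $G_c$-invariant. The derivative of $-H(\mathcal N^{\otimes m_c}(\psi_c))$ along it is
$$\operatorname{Tr}\big[\mathcal N^{\otimes m_c}(\dot\psi_c)\log\mathcal N^{\otimes m_c}(\psi_c)\big]. \tag{12}$$

*Case 1: condition 3 holds.* Then $\Omega_n$ is a tensor power. By injectivity, $\rho_n=\rho^{\otimes n}$ for a mixed state $\rho$. Let $r$ be the affine dimension of $\mathcal A$. Let $T$ be the set of pairs $(z,\rho)$ satisfying (11), with $z\in Z$ and $\rho$ mixed. Lemma 3 gives
$$\dim T\le p+r-1.$$

The list $(\psi_1,\dots,\psi_s,\rho)$ is admissible, and each quantity
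$$g_c=D\big(\mathcal N^{\otimes m_c}(\psi_c)\,\|\,\mathcal N(\rho)^{\otimes m_c}\big)$$
has the form (4). Its coefficient at $\psi_c$ is $\psi_c$, and its coefficient at $\rho$ is minus the sum of the one-system marginals of $\psi_c$.

By (1), each $g_c$ is stationary along $\mathbb P_c$, and $\sum_cu_cg_c=0$ for all $u\in\operatorname{span}(\mathcal A-\mathcal A)$. By (12), a linear combination of these equations has coefficient $\dot\psi_c+u_c\psi_c$ at $\psi_c$. These coefficients determine all the $\dot\psi_c$ and $u_c$. The coefficient vectors therefore form a space of dimension $p+r>\dim T$, and Lemma 2 applies.

*Case 2: condition 3 fails.* Now $\rho_n$ is prime, and $(\psi_1,\dots,\psi_s,\rho_1,\rho_n)$ is admissible. Subdivide $Z$ so that the polytopes
$$\operatorname{conv}\{\psi_c:c\in\mathcal B\},\qquad\operatorname{conv}\{\Sigma_{\mathbf k}:\mathbf k\in\mathcal A\}$$
have fixed dimensions $r_1$ and $r_n$. Since $\rho_1$ is mixed, $r_1\ge1$. Let $T$ consist of the admissible lists $(z,\rho_1,\rho_n)$ with $\rho_1,\rho_n$ in these polytopes. Then
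$$\dim T\le p+r_1+r_n.$$

Property (1) supplies three families of equations of the form (4). In each, we average the coefficient at $\rho_n$ over permutations, which leaves the equation unchanged.

(a) For each $c$, fix one signal containing $\psi_c$. Its relative entropy to the corresponding barycenter is stationary when one copy of $\psi_c$ moves in $\mathbb P_c$. The coefficient at $\psi_c$ is $\dot\psi_c$, and the coefficients at the other pure states vanish. This gives $p$ equations.

(b) The one-use signals are equidistant from $\Omega_1$. The coefficients at $\rho_1$ are the differences $\psi_{c'}-\psi_c$, and those at $\rho_n$ vanish. We select $r_1$ equations whose differences are linearly independent.

(c) The $n$-use signals are equidistant from $\Omega_n$. The coefficients at $\rho_n$ are the differences $\Sigma_{\mathbf k'}-\Sigma_{\mathbf k}$, and those at $\rho_1$ vanish. We select $r_n$ equations whose differences are linearly independent.

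In (b) and (c), the coefficient at each $\psi_c$ is a multiple of $\psi_c$. Since $\dot\psi_c$ is traceless, a vanishing combination of the coefficient vectors cannot involve (a). Its components at $\rho_1$ and $\rho_n$ then show that it is trivial. We have $p+r_1+r_n$ independent coefficient vectors.

If condition 4 holds, injectivity makes $\rho_1$ the marginal of $\rho_n$. This confines the list to a subset of $T$ of dimension at most $p+r_n$. As $r_1\ge1$, Lemma 2 applies.

If condition 5 holds, it gives one more equation. Its only nonzero coefficients are $\rho_n$ at $\rho_n$ and $-n\rho_1$ at $\rho_1$. A vanishing combination again cannot involve (a). The differences in (c) are traceless, so it cannot involve the new equation either. We now have $p+r_1+r_n+1>\dim T$ independent vectors, and Lemma 2 applies once more. ∎

For $a\ge25$, the theorem is not vacuous and its exceptional set is not empty. Fang's channel is non-additive for every $n\ge2$, and all its barycenters are maximally mixed [5, Proposition 3.1 and Theorem 3.2]. Embed its output in $\mathbb C^b$, and enlarge its input by a preprocessing channel that has a channel as a right inverse. The result violates condition 1 and satisfies conditions 2–5.

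Since $\chi$ is continuous, a whole neighborhood of this channel is non-additive. By Theorem 1, almost every channel in that neighborhood violates all five conditions.

## V. No Finite Regularization for Generic Non-Additive Channels

The dimension bound in Theorem 1 grows with $n$. To treat all block lengths together, we let the output be $\ell^2$. Denote by $\mathfrak C_{a,\infty}$ the complete metric space of channels from $\mathbb C^a$ to $\ell^2$, with the diamond distance. The Holevo quantity is defined through relative entropy, and $C=\sup_n\chi_n/n\le\log a$.

**Theorem 2.** *For every $a\ge2$, there is a dense $G_\delta$ subset of $\mathfrak C_{a,\infty}$ on which exactly one of the following holds.*

1. *$C(\mathcal N)=\chi(\mathcal N)$, and $\Omega_n=\Omega_1^{\otimes n}$ for all $n$.*
2. *$\chi_n/n<C(\mathcal N)$ for all $n$. Moreover, there is $n_0\ge2$ such that $\Omega_n=\Omega_1^{\otimes n}$ for $n<n_0$, while $\Omega_n$ is correlated across every bipartition for all $n\ge n_0$.*

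*For $a\ge25$, the second alternative holds on a comeager subset of a nonempty open set.*

*Proof.* Ensembles of $a^{2n}$ pure states still suffice for $\mathcal N^{\otimes n}$, and they form a compact set. Their Holevo quantity is the mutual information between the output and a classical register of fixed finite size. This is continuous in the joint state, whatever the output dimension [18]. Hence $\chi_n$ is attained and is continuous in $\mathcal N$.

The optimal average output remains unique [19]. Compactness then makes $\Omega_n$ continuous in trace norm. Uniqueness also shows that (2) and (3) remain valid.

For $n\ge2$ and $j\ge1$, let $\mathfrak F_{n,j}$ be the set of channels for which $\chi_n\ge n\chi_1+1/j$ and $\Omega_n$ is the product of its one-system marginals. This set is closed.

Channels with output in some $\mathbb C^b\subset\ell^2$ are dense. To see this, compress the output and replace the discarded part by a fixed state; the Choi matrices converge in trace norm. Every nonempty open set therefore meets $\mathfrak C_{a,b}$ for some $b\ge b_0(a,n)$. By Theorem 1, it contains a channel outside $\mathfrak F_{n,j}$. Thus each $\mathfrak F_{n,j}$ is nowhere dense, and the complement of their union is a dense $G_\delta$ by Baire's theorem.

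Take $\mathcal N$ in this complement. If $\chi_n=n\chi_1$ for all $n$, the first alternative holds. Otherwise let $n_0$ be the first block length at which this equality fails. By (2), the barycenter is multiplicative below $n_0$.

Superadditivity gives $\chi_n>n\chi_1$ for all $n\ge n_0$. For these $n$, the state $\Omega_n$ is not a tensor power, so it is prime, and (3) gives $\chi_n/n<C$. For $n<n_0$ we have $\chi_n/n=\chi_1<C$.

Finally, the set where $\chi_2>2\chi_1$ is open, and it is nonempty for $a\ge25$ [5]. ∎

## VI. Discussion

For large outputs, the non-multiplicativity discovered in [8] extends to all non-additive channels apart from a null set. No additive channel can be included, and for input dimension at least 25 some non-additive channels must be left out. In this regime, Shirokov's additional condition for additivity is therefore almost always redundant for tensor powers. The entropy difference $H(\Omega_2)-2H(\Omega_1)$ has no universal sign [8], but almost everywhere it vanishes exactly when the two-use capacity is additive.

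The conclusion is qualitative for a reason. Near a covariant counterexample, the additivity gap stays bounded away from zero while the barycenter is arbitrarily close to multiplicative. No positive lower bound on the failure of multiplicativity can depend on the gap and the dimensions alone.

Two restrictions remain. First, we have not treated small outputs. The specialization in Proposition 1 needs many more output labels than there are parameters in an optimal ensemble, and we have not tried to optimize the bound. Second, the dichotomy of Theorem 2 is proved only for infinite-dimensional outputs, and in the sense of category. A version of Theorem 1 with an output threshold independent of $n$ would extend that dichotomy to almost every channel of a fixed, sufficiently large finite output dimension.

## References

[1] B. Schumacher and M. D. Westmoreland, Phys. Rev. A **56**, 131 (1997); A. S. Holevo, IEEE Trans. Inf. Theory **44**, 269 (1998).

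[2] M. B. Hastings, *Superadditivity of communication capacity using entangled inputs*, Nat. Phys. **5**, 255 (2009).

[3] P. W. Shor, *Equivalence of additivity questions in quantum information theory*, Commun. Math. Phys. **246**, 453 (2004).

[4] J. Wang, *Unbounded Holevo additivity gaps in finite dimensions*, arXiv:2609.18222.

[5] K. Fang, *Holevo nonadditivity: a five-qubit needle in a haystack*, arXiv:2612.21033.

[6] B. Schumacher and M. D. Westmoreland, *Optimal signal ensembles*, Phys. Rev. A **63**, 022308 (2001).

[7] M. E. Shirokov, *On the structure of optimal sets for tensor product channel*, arXiv:quant-ph/0402178.

[8] S. Chakraborty, S. Mancini, L. Rossetti and A. Winter, *Non-Multiplicativity of the Holevo Barycenter of Quantum Channels*, arXiv:2609.09373.

[9] M. Fukuda and M. M. Wolf, *Simplifying additivity problems using direct sum constructions*, J. Math. Phys. **48**, 072101 (2007).

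[10] S. Das, *Classical capacity of quantum channels: Optimal signals and regularization*, arXiv:2612.29236.

[11] J. Ax, *On Schanuel's conjectures*, Ann. of Math. **93**, 252 (1971).

[12] J. Kirby, *The theory of the exponential differential equations of semiabelian varieties*, Selecta Math. **15**, 445 (2009); P. Habegger and J. Pila, *O-minimality and certain atypical intersections*, arXiv:1409.0771.

[13] V. Blakaj and M. M. Wolf, *Transcendental properties of entropy-constrained sets*, Ann. Henri Poincaré **24**, 349 (2023).

[14] Y. Xu and K. Fang, *Finite attainment and efficient computation of regularized quantum channel relative entropy*, arXiv:2611.02425.

[15] L. Schmitt, *A marginal bound on entanglement cost and classical capacity*, arXiv:2612.24962.

[16] A. J. Wilkie, J. Amer. Math. Soc. **9**, 1051 (1996).

[17] L. van den Dries and C. Miller, Israel J. Math. **85**, 19 (1994); L. van den Dries, *Tame Topology and O-minimal Structures* (Cambridge University Press, 1998), Chapter 4.

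[18] A. Winter, Commun. Math. Phys. **347**, 291 (2016); M. E. Shirokov, J. Math. Phys. **58**, 102202 (2017).

[19] M. E. Shirokov, *The Holevo capacity of infinite dimensional channels and the additivity problem*, arXiv:quant-ph/0408009, Proposition 1.
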